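\documentclass[review]{elsarticle}
\usepackage{hyperref,mathrsfs}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\TT{\mathbb{T}}
\def\WA{\mathbb{A}}
\def\UU{\mathcal{U}}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\def\leq{\leqslant}
\def\geq{\geqslant}
\numberwithin{equation}{section}
\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{Superexponential decay for the complex Ginzburg-Landau equation with bounded bilinear control: the threshold dimension is four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zeng and Zhang proved small-time approximate controllability results for the complex Ginzburg-Landau (CGL) equation on $\TT^d$, using a bilinear control of unrestricted size that acts through $2d+1$ trigonometric functions. We ask what the same control can do when its amplitude is bounded, and find that the answer changes at $d=4$. If $d\leq3$, no bounded control makes a nonzero solution decay faster than exponentially. If $d\geq4$ and the diffusion and control coefficients are not both real, then every initial state is driven to zero at the rate $\exp(-ct^{4/3})$ by a bounded control. Under the same assumptions, any nonzero state can be steered close to any target, up to a complex factor, with bounds on the control and the solution that depend neither on the target nor on the accuracy. This also fails for $d\leq3$. For $d\geq4$ we obtain, in addition, a superexponentially decaying solution of a real heat equation whose potential is a bounded trigonometric polynomial of fixed degree in space.
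\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{Model and controllability concepts}
The complex Ginzburg-Landau (CGL) equation describes the amplitude of a pattern near the onset of an instability. Following Zeng and Zhang \cite{ZZ}, we study it on $\TT^d=\R^d/2\pi\Z^d$ with a bilinear control:
\begin{gather}
\partial_t\psi=V\psi+(1+i\nu)\Delta\psi-(1+i\mu)|\psi|^{2\sigma}\psi+(1+iR)\langle u(t),Q(x)\rangle\psi,\label{cgl}\\
\psi(0)=\psi_0\in H^s:=H^s(\TT^d;\CC).\label{ic}
\end{gather}
Throughout, $d,\sigma\geq1$ and $s>d/2$ are integers, $V\geq0$ and $\nu,\mu,R\in\R$ are fixed, and $Q\in C^\infty(\TT^d;\R^q)$. The control is the function $u$, with values in $\R^q$.

When $Q$ contains a few low Fourier modes, it is shown in \cite{ZZ} that $\psi_0$ can be brought close to $0$ in any time, and, for $R=-\nu$, close to $e^{(1-i\nu)\theta}\psi_0$ for any smooth real $\theta$. The controls constructed there become larger as the accuracy improves. It is also pointed out in \cite[Remark~1.3]{ZZ} that backward uniqueness stands in the way of reaching $0$ exactly.

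We fix a bound on the control and allow the time to grow. A constant control gives exponential decay, while extinction in finite time is impossible. Our first notion lies between these two behaviours.

\begin{definition}\label{def1}
The system \eqref{cgl} is superexponentially null-controllable from $\psi_0$ if there is $u\in L^\infty(\R_+;\R^q)$ such that the solution of \eqref{cgl}, \eqref{ic} is global and $e^{\lambda t}\|\psi(t)\|_{H^s}\to0$ as $t\to\infty$, for every $\lambda>0$.
\end{definition}

The second notion concerns the shape of the solution, regardless of its size.

\begin{definition}\label{def2}
The system \eqref{cgl} is boundedly controllable in shape from $\psi_0$ if there is $M>0$ with the following property. For any $\psi_1\in H^s$ and $\varepsilon>0$, there are $T>0$, $\lambda\in\CC$ and a control $u$ such that the solution of \eqref{cgl}, \eqref{ic} satisfies $\|\lambda\psi(T)-\psi_1\|_{H^s}<\varepsilon$ and
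\begin{equation}\label{bd}
\|u\|_{L^\infty(0,T;\R^q)}\leq M,\qquad \sup_{0\leq t\leq T}\|\psi(t)\|_{H^s}\leq M.
\end{equation}
\end{definition}

\subsection{Notation}
\begin{itemize}
\item $\alpha=1+i\nu$, $\beta=1+iR$ and $A=\alpha\Delta$.
\item $e_k(x)=e^{ik\cdot x}$, $\mathbf 1=e_0$, and $\widehat f(k)$ is the coefficient of $e_k$ in $f$. The operator $P_N$ is the Fourier projection onto $\{|k|^2\leq N\}$.
\item $\|f\|_s^2=\sum_k(1+|k|^2)^s|\widehat f(k)|^2$ and $\|f\|_{\WA}=\sum_k|\widehat f(k)|$. We have $\|f\|_{L^\infty}\leq\|f\|_{\WA}\leq C\|f\|_s$ and $\|fg\|_{\WA}\leq\|f\|_{\WA}\|g\|_{\WA}$.
\item $K\subset\Z^d$ consists of the first $d-1$ coordinate vectors and $\mathbf e=(1,\ldots,1)$. It generates $\Z^d$. We put $\mathcal B=\{\cos(\ell\cdot x),\,\sin(\ell\cdot x)\mid\ell\in K\}$ and $\mathcal H=\operatorname{span}_\R\mathcal B$.
\item A \emph{potential} is a piecewise constant function $W:[0,T]\to\mathcal H$, and its \emph{amplitude} is $\sup_t\|W(t)\|_{\WA}$. We write $\UU_t(W)$ for the solution operator of the linear equation $\partial_t\phi=A\phi+\beta W\phi$.
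\item Unless stated otherwise, $C$ and $c$ are positive constants depending only on $d,s,\sigma,V,\nu,\mu,R,Q$.
\end{itemize}

\subsection{Main results}
The hypothesis of \cite{ZZ} on the field is
\begin{equation}\label{Q}
\{\mathbf 1\}\cup\mathcal B\subset\operatorname{span}\{Q_1,\ldots,Q_q\}.
\end{equation}
Our first theorem is a lower bound, valid for every smooth $Q$.

\begin{theorem}\label{thm1}
Let $d\leq3$, $\psi_0\in H^s\setminus\{0\}$ and $M>0$. There are $N,\gamma>0$ such that, for any $T>0$, every solution of \eqref{cgl}, \eqref{ic} obeying \eqref{bd} satisfies on $[0,T]$
\begin{equation}\label{cone}
\|(I-P_N)\psi(t)\|_{L^2}\leq\|P_N\psi(t)\|_{L^2},\qquad \|\psi(t)\|_{L^2}\geq\tfrac12e^{-\gamma t}\|\psi_0\|_{L^2}.
\end{equation}
In particular, neither of the properties in Definitions~\ref{def1} and \ref{def2} holds from $\psi_0$.
\end{theorem}

Our main result says that both obstructions disappear from dimension four on.

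\begin{theorem}\label{thm2}
Let $d\geq4$, let \eqref{Q} hold, and let $(\nu,R)\neq(0,0)$. There are $M_0,c>0$ such that the following holds for every $\psi_0\in H^s\setminus\{0\}$.
\begin{itemize}
\item[(i)] There is a control with $\|u\|_{L^\infty(\R_+;\R^q)}\leq M_0(1+\|\psi_0\|_s^{2\sigma})$ for which the solution of \eqref{cgl}, \eqref{ic} is global and
\[
\|\psi(t)\|_s\leq C(\psi_0)\exp(-ct^{4/3}),\qquad t\geq0.
\]
\item[(ii)] The system is boundedly controllable in shape from $\psi_0$, by controls obeying the same bound.
\end{itemize}
If $\nu=R=0$, then (i) and (ii) hold for all $\psi_0$ in a nonempty open subset of $H^s$.
\end{theorem}

The construction also applies to the linear heat equation.

\begin{corollary}\label{cor}
Let $d\geq4$. There are $W\in L^\infty(\R_+;\mathcal H)$ and a nonzero real solution of $\partial_t\phi=\Delta\phi+W(t,x)\phi$ on $\R_+\times\TT^d$ such that $\|\phi(t)\|_s\leq\exp(-ct^{4/3})$.
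\end{corollary}

We add three remarks.

\begin{remark}
In every dimension, a nonzero solution obeying \eqref{bd} satisfies $\|\psi(t)\|_{L^2}\geq\exp(-C(1+t^2))$ with $C=C(\psi_0,M)$; see Proposition~\ref{prop:wp}(i). So the exponent $4/3$ cannot be raised above $2$. We do not claim that it is optimal.
\end{remark}

\begin{remark}
The theorems measure how long the approximate null-controllability of \cite[Theorem~1.1]{ZZ} takes under the constraint \eqref{bd}, with $M$ large and fixed. For $d\leq3$, the time needed to reach $\|\psi\|_s<\varepsilon$ is of exact order $\log(1/\varepsilon)$, an order already attained by a constant control. Under the assumptions of Theorem~\ref{thm2}, it is $O(\log^{3/4}(1/\varepsilon))$.
\end{remark}

\begin{remark}\label{rem:real}
Some condition on the coefficients is needed for a statement about all initial data. If $\nu=R=\mu=0$ and $\psi_0>0$, the maximum principle keeps the solution positive and, under \eqref{bd}, bounds it from below by an exponential.
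\end{remark}

\subsection{Methodology}
To decay superexponentially, a solution must move to higher and higher frequencies. We achieve this by switching the potential $B\cos x_1$ on and off. For suitable fixed $B$ and $m$, this potential adds at least $10$ to the growth rate of the waves with $k_1=0$, and at most $1$ to that of the waves with $k_1=m$, once their profiles in $x_1$ are adjusted. While it is on, a wave with $k_1=0$ and $|k|^2=N+8$ therefore overtakes a wave with $k_1=m$ and $|k|^2=N$. While it is off, the new wave is overtaken in turn by one with $k_1=m$ and $|k|^2=N+4$. This gives the cycle
\begin{equation}\label{cycle}
(k_1,|k|^2):\qquad(m,N)\longrightarrow(0,N+8)\longrightarrow(m,N+4).
\end{equation}
By the three-square theorem, the required lattice points exist at every stage when $d-1\geq3$.

The main difficulty is that about $N^{d/2}$ modes decay more slowly than the current wave. The potential excites them, and they must be suppressed with a fixed number of bounded controls. Proposition~\ref{prop:loc} provides exact control of all frequencies up to $L$ near a plane wave, in a neighbourhood of the explicit size $\exp(-L^{7/2})$. As a result, one cycle takes time $O(N^2)$. Thus $N$ grows like $t^{1/3}$, which accounts for the exponent $4/3$.

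\subsection{Related literature}
The saturation method of Agrachev and Sarychev \cite{AS} was adapted to bilinear control by Duca and Nersesyan \cite{DN}. It has since been applied to the heat equation \cite{DPU}, to the CGL equation \cite{ZZ}, and to the global controllability of Schr\"odinger equations \cite{BP,Ner}. These small-time results rely on controls of unrestricted size. We use the method once, in Proposition~\ref{prop:start}. Superexponential stabilization by bilinear control was studied in \cite{ACU}, with the ground state solution as target. That argument linearizes around the target, whereas the control drops out of the linearization at zero.

Producing fast decay by passing from one Fourier mode to the next is a classical idea; see Meshkov \cite{Mesh}. Periodic solutions with Gaussian decay in time are constructed in \cite{KX} for a bounded complex potential, and superexponential decay for systems with advection is obtained in \cite{KZ}. The closest result we know is due to Rowan \cite{Row}. For the advection-diffusion equation on $\TT^4$, he uses transfers between Fourier modes to construct a velocity field in $L_t^\infty C_x^\infty$ and one solution that decays at a non-explicit superexponential rate. In these works the coefficients are designed freely. In Theorem~\ref{thm2} the control is of order zero and lies in a prescribed space of dimension $2d+1$, the equation is nonlinear, the initial state is arbitrary when $(\nu,R)\neq(0,0)$, and the rate is explicit.

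Theorem~\ref{thm1} is an application of the spatial averaging principle of Mallet-Paret and Sell \cite{MS}, which was used for inertial manifolds of the CGL equation in \cite{KSZ}. Obstructions to that approach in dimension four were found in \cite{MSS}. The proof of Proposition~\ref{prop:loc} is a quantitative combination of Coron's return method \cite{Cor} and Sussmann's use of input symmetries \cite{Sus}. Its iterated symmetrization is also known as concatenated dynamical decoupling \cite{KL}.

\subsection{Organization}
Section~\ref{sec2} contains the basic estimates and the local controllability result. In Section~\ref{sec3} we construct the cycle \eqref{cycle}, show how to enter it, and prove the main results. Section~\ref{sec4} lists questions that remain open. Two proofs by standard methods are deferred to the Appendix.

\section{Two auxiliary propositions}\label{sec2}

\subsection{Local well-posedness and basic estimates}
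By \cite[Proposition~2.1]{ZZ}, for $u\in L^2_{\rm loc}$ the problem \eqref{cgl}, \eqref{ic} has a unique maximal solution, continuous in $H^s$, which continues as long as its $H^s$ norm stays bounded. We shall often write the equation as
\begin{equation}\label{lin}
\partial_t\psi=A\psi+a\psi,\qquad a=V+\beta\langle u,Q\rangle-(1+i\mu)|\psi|^{2\sigma}=a_0(t)+\tilde a(t,x),
\end{equation}
where $a_0$ is the spatial mean of $a$. The next proposition is proved in the Appendix.

\begin{proposition}\label{prop:wp}
(i) If $\psi_0\neq0$, then $\psi(t)\neq0$ for all $t$ in the interval of existence, and $D=\|\nabla\psi\|_{L^2}^2/\|\psi\|_{L^2}^2$ satisfies
\[
D'\leq\tfrac12\|\tilde a\|_{L^\infty}^2,\qquad(\log\|\psi\|_{L^2})'\geq-D-\|a\|_{L^\infty}.
\]
(ii) For $M>0$ there is $C_1=C_1(M)$ with the following property. If $\langle u,Q\rangle=W$ is a potential of amplitude at most $M$ and $e^{C_1T}\|\psi_0\|_s\leq1$, then the solution exists on $[0,T]$ and
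\[
\|\psi(t)\|_s\leq e^{C_1t}\|\psi_0\|_s,\qquad\|\psi(T)-e^{VT}\UU_T(W)\psi_0\|_s\leq e^{4C_1T}\|\psi_0\|_s^3.
\]
\end{proposition}

\subsection{Quantitative local controllability near a plane wave}
For an integer $L$ and $k\in\Z^d$ with $0<|k|\leq L$, set
\[
\rho_L=\exp(-L^{7/2}),\qquad E=E_{k,L}=\operatorname{span}_\CC\{e_j\mid|j|\leq L,\ j\neq k\}.
\]

\begin{proposition}\label{prop:loc}
There is $L_0=L_0(d,\nu,R)$ such that the following holds for $L\geq L_0$ and $0<|k|\leq L$. If $\|\phi_0-e_k\|_{\WA}\leq\rho_L$ and $y\in E$ satisfies $\|y\|_{\WA}\leq\rho_L$, then there are $T_0\in(0,1]$, a potential $W$ of amplitude at most $2$, and $\lambda\in\CC$ with $|\lambda-1|\leq1/2$ such that
\[
P_{L^2}\,\UU_{T_0}(W)\phi_0=\lambda(e_k+y).
\]
\end{proposition}

\begin{proof}
All constants below are independent of $k$ and $L$. Functions are identified with multiplication operators.

\medskip\noindent\textbf{Step 1. Lie brackets.}
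A \emph{bracket of order $r$} is an operator
\[
[Z_r,[\ldots,[Z_1,Z_0]\ldots]],\qquad Z_0\in\beta\mathcal B,\quad Z_1,\ldots,Z_r\in\{A\}\cup\beta\mathcal B.
\]
Let $\mathfrak L_r$ be their real span. For $X\in\mathfrak L_r$, let $|X|_r$ be the least sum of the absolute values of the coefficients in a representation of $X$. We claim that there is an integer $r_*\leq CL$ such that, for $0<|j|\leq2L$ and $\xi\in\{1,i\}$,
\begin{equation}\label{span}
\xi e_{k+j}=\sum_{r\leq r_*}X_re_k\quad\text{with}\quad X_r\in\mathfrak L_r,\quad\sum_r|X_r|_r\leq e^{CL}.
\end{equation}

Call two operators $X_\pm$ an \emph{$r$-pair} if, for all $z\in\CC$, the operator $X(z)=zX_++\bar zX_-$ lies in $\mathfrak L_r$ and $|X(z)|_r\leq4^{r+1}|z|$. For $\ell\in\pm K$, the operators $\beta e_{\pm\ell}$ form a $0$-pair. If $X_\pm$ is an $r$-pair, then $[A,X_\pm]$ is an $(r+1)$-pair. So is $[\beta e_{\pm\ell},X_\pm]$, because
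\[
z[\beta e_\ell,X_+]+\bar z[\beta e_{-\ell},X_-]=[\beta\cos(\ell\cdot x),X(z)]+[\beta\sin(\ell\cdot x),X(iz)].
\]
By this formula and the Jacobi identity, $[[A,\beta e_{\pm\ell}],X_\pm]$ is an $(r+2)$-pair. A direct computation gives
\begin{align}
[e_\ell,[\Delta,e_b]]&=2(\ell\cdot b)\,e_{b+\ell},\label{br1}\\
[[\Delta,e_\ell],[\Delta,e_b]]\,e_k&=2(\ell\cdot b)\bigl(|b|^2-|\ell|^2+2(b-\ell)\cdot k\bigr)e_{k+b+\ell}.\label{br2}
\end{align}

We first show that, for each $b\in\Z^d\setminus\{0\}$, there is $\gamma\in\CC$ with $|\gamma|\geq1$ such that $\gamma e_{\pm b}$ is an $r$-pair with $r\leq C|b|$. We may assume $b\cdot\mathbf e\geq0$. Put $n=1+\max_i|b_i|$. Walk from $\mathbf e$ to $(b_d+n)\mathbf e$ by steps $\mathbf e$. Then walk to $b+n\mathbf e$ by unit steps in the first $d-1$ coordinates, keeping all coordinates positive. Finally take $n$ steps $-\mathbf e$. Every step lies in $\pm K$ and is not orthogonal to the point from which it is taken. Since $|\alpha|,|\beta|\geq1$, repeated use of \eqref{br1} proves the assertion.

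Next, for $0<|j|\leq2L$, we find two pairs $X_\pm$ and $X'_\pm$ of order at most $CL$ with
\begin{equation}\label{pairs}
X_\pm e_k=\gamma e_{k\pm j},\qquad X'_\pm e_k=\gamma\alpha n_\pm e_{k\pm j},
\end{equation}
where $|\gamma|\geq1$ and $n_+\neq n_-$ are integers of size $O(L^2)$. If $j\cdot k\neq0$, take $X_\pm=\gamma e_{\pm j}$ and $X'_\pm=[A,X_\pm]$, so that $n_\pm=-|j|^2\mp2j\cdot k$. If $j\cdot k=0$, choose $\ell\in\pm K$ with $\ell\cdot k\neq0$ and $\ell\cdot j\leq0$; this is possible since $k\neq0$. Then $b=j-\ell$ satisfies $\ell\cdot b<0$. Starting from a pair $\gamma'e_{\pm b}$ with $|\gamma'|\geq1$, put
\[
X_\pm=[\beta e_{\pm\ell},[A,\gamma'e_{\pm b}]],\qquad X'_\pm=[[A,\beta e_{\pm\ell}],[A,\gamma'e_{\pm b}]].
\]
By \eqref{br1} and \eqref{br2}, we get \eqref{pairs} with $\gamma=2\alpha\beta(\ell\cdot b)\gamma'$ and $n_\pm=|b|^2-|\ell|^2\mp4\ell\cdot k$.

In both cases $|\alpha n_+-\bar\alpha n_-|\geq|n_+-n_-|\geq1$. With
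\[
z'=\frac{\xi}{\gamma(\alpha n_+-\bar\alpha n_-)},\qquad z=-\bar\alpha n_-z',
\]
we have $(X(z)+X'(z'))e_k=\xi e_{k+j}$ and $|z|+|z'|\leq CL^2$. This proves \eqref{span}.

\medskip\noindent\textbf{Step 2. A control whose variations produce all brackets.}
A \emph{word} is a sequence $w=(W_1,\ldots,W_p)$ of letters $W_i\in\mathcal H$. Applying each letter for a time $\tau$ gives the operator
\[
U_w=e^{\tau(A+\beta W_p)}\cdots e^{\tau(A+\beta W_1)}.
\]
In Steps 2 and 3, $U_w$ is a formal power series in $\tau$ whose coefficients act on trigonometric polynomials. For $v\in\mathcal H^p$, let $|v|=\max_i\|v_i\|_{\WA}$, let $\partial_vU_w$ be the derivative with respect to $w$ in the direction $v$, and put $Y(w,v)=U_w^{-1}\partial_vU_w$. This is real-linear in $v$, and for concatenated words
\begin{equation}\label{concat}
Y(ww',vv')=Y(w,v)+U_w^{-1}Y(w',v')U_w.
\end{equation}
Let $g_0=0$, and let $g_1,\ldots,g_{4d}$ be the elements of $\mathcal B\cup(-\mathcal B)$. Define
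\[
w_0=(0),\qquad w_{r+1}=w_r\,g_0\,w_r\,g_1\cdots w_r\,g_{4d}\,w_r.
\]
The word $w_r$ has $p_r=2(4d+2)^r-1$ letters, whose sum is zero. Hence $U_{w_r}=I+\tau p_rA+O(\tau^2)$. We claim that for every $X\in\mathfrak L_r$ there is $v=v[X]$ with
\begin{equation}\label{var}
Y(w_r,v)=\tau^{r+1}X+O(\tau^{r+2}),\qquad|v|\leq2^r|X|_r.
\end{equation}

By linearity it suffices to treat a single bracket, with the bound $|v|\leq2^r$. For $r=0$ and $X=\beta g$, take $v=(g)$. Suppose that $v$ works for a bracket $X$ of order $r$, and write $Y=Y(w_r,v)$. Let $v^i$ be the variation of $w_{r+1}$ that equals $v$ on the copy of $w_r$ just before $g_i$, equals $-v$ on the copy just after $g_i$, and vanishes elsewhere. Let $w'$ be the part of $w_{r+1}$ preceding these two copies, and let $G=e^{\tau(A+\beta g_i)}U_{w_r}$. By \eqref{concat},
\[
Y(w_{r+1},v^i)=U_{w'}^{-1}(Y-G^{-1}YG)U_{w'}=\tau^{r+2}[(p_r+1)A+\beta g_i,X]+O(\tau^{r+3}).
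\]
Thus $v^0/(p_r+1)$ works for $[A,X]$, and $v^i-v^0$ works for $[\beta g_i,X]$. This proves \eqref{var}.

If $v$ is extended by zero, then \eqref{var} remains true for any word beginning with $w_r$. In particular, any word beginning with $w_{r_*}$ serves for all $r\leq r_*$ at once.

\medskip\noindent\textbf{Step 3. Return to the plane wave.}
Let $\mathbb G$ be the finite group of translations of $\TT^d$ by vectors in $\frac{2\pi}{2L+1}\Z^d$. Call an operator \emph{invariant} if it commutes with $\mathbb G$. For $\theta\in\mathbb G$, translating all letters of $w$ by $\theta$ gives a word $w^\theta$ with $U_{w^\theta}=\theta U_w\theta^{-1}$. Let $w^\sharp$ be the concatenation of all the words $w^\theta$, starting with $w$ itself.

Suppose that $U_w=U'+\tau^nF+O(\tau^{n+1})$, where $n\geq1$ and $U'=I+O(\tau)$ has invariant coefficients. Then
\[
U_{w^\sharp}=(U')^{|\mathbb G|}+\tau^n\sum_{\theta\in\mathbb G}\theta F\theta^{-1}+O(\tau^{n+1}),
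\]
so the coefficients of $U_{w^\sharp}$ are invariant up to and including order $n$.

Put $n_*=2r_*+6$ and apply the operation $\sharp$ to $w_{r_*}$ a total of $n_*$ times. From now on, $w$ denotes the resulting word. It begins with $w_{r_*}$, its letters have $\WA$-norm at most $1$, and its length satisfies
\[
p=p_{r_*}(2L+1)^{dn_*}\leq e^{CL\log L}.
\]
The coefficients of $U_w$ of order less than $n_*$ are invariant. They therefore map $e_k$ into the span of the $e_j$ with $j\in k+(2L+1)\Z^d$. The only such $j$ with $|j|\leq L$ is $k$.

\medskip\noindent\textbf{Step 4. Remainder estimates.}
We now take $\tau$ to be a number in $[0,1/p]$. Consider any word $\tilde w$ of length $p$ with letters in $\mathcal H+i\mathcal H$ of $\WA$-norm at most $2$. For $0\leq\vartheta\leq1$, put $\|f\|_{(\vartheta)}=\sum_je^{\vartheta|j|}|\widehat f(j)|$. For each letter $W$, the operator $e^{\tau(A+\beta W)}$ is bounded by $e^{C\tau}$ in these norms, and
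\[
\|(A+\beta W)f\|_{(\vartheta-1/n)}\leq Cn^2\|f\|_{(\vartheta)},\qquad1/n\leq\vartheta\leq1.
\]
The $n$-th derivative of $U_{\tilde w}e_k$ in $\tau$ is a sum of $p^n$ products, each containing $n$ generators. Hence
\begin{equation}\label{taylor}
\|\partial_\tau^nU_{\tilde w}e_k\|_{\WA}\leq Ce^L(Cpn^2)^n\leq\Xi:=e^{CL^2\log L},\qquad1\leq n\leq n_*.
\end{equation}
Cauchy's inequality along the complex line $\tilde w=w+zv$ gives the bound $\Xi|v|$ for $\partial_\tau^n\partial_vU_we_k$. The Taylor series of these functions at $\tau=0$ are the formal series used above.

Fix
\[
\tau=\exp(-L^{9/4}),\qquad\varrho=\tau^{2r_*+5}.
\]
For $L$ large, we have $T_0:=p\tau\leq1$ and $e^{CL}\Xi\leq\tau^{-1/2}$. We also have $\rho_L\leq\tau\varrho$, because $\tau\varrho\geq\exp(-CL^{13/4})$. By Step 3, \eqref{taylor} and Taylor's formula, there is $\lambda_0=1+O(\tau^{1/2})$ with
\begin{equation}\label{ret}
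\|P_{L^2}U_we_k-\lambda_0e_k\|_{\WA}\leq\Xi\tau^{n_*}\leq\tau^{1/2}\varrho.
\end{equation}
The vectors $\xi e_{k+j}\in E$ with $\xi\in\{1,i\}$ form a real basis of $E$. To each of them assign the variation $\sum_r\tau^{-r-1}v[X_r]$, with $X_r$ as in \eqref{span}. Extend this assignment to a real-linear map $\eta\mapsto v(\eta)$ on $E$. By \eqref{var} and Taylor's formula,
\begin{equation}\label{inv}
|v(\eta)|\leq\tau^{-r_*-2}\|\eta\|_{\WA},\qquad\|\partial_{v(\eta)}U_we_k-\eta\|_{\WA}\leq e^{CL}\Xi\tau\|\eta\|_{\WA}\leq\tau^{1/2}\|\eta\|_{\WA}.
\end{equation}

\medskip\noindent\textbf{Step 5. Conclusion.}
Let $\eta\in E$ with $\|\eta\|_{\WA}\leq\varrho$. Then $|v(\eta)|^2\leq\tau\varrho\leq1$, so $w+v(\eta)$ defines a potential of amplitude at most $2$ on $[0,T_0]$. By Duhamel's formula,
\[
\|U_{w+v(\eta)}\phi_0-U_we_k-\partial_{v(\eta)}U_we_k\|_{\WA}\leq C\rho_L+C|v(\eta)|^2\leq C\tau\varrho.
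\]
Together with \eqref{ret} and \eqref{inv}, this gives, for $L$ large,
\[
P_{L^2}U_{w+v(\eta)}\phi_0=\lambda(\eta)e_k+\eta+h(\eta).
\]
Here $\lambda(\eta)\in\CC$ and $h(\eta)\in E$ are continuous in $\eta$, with $|\lambda(\eta)-1|\leq1/2$ and $\|h(\eta)\|_{\WA}\leq\varrho/2$. The map $\eta\mapsto\lambda(\eta)y-h(\eta)$ sends the closed ball of radius $\varrho$ in $E$ into itself. By Brouwer's theorem it has a fixed point, which yields the required potential.
\end{proof}

\section{Controllability with bounded controls}\label{sec3}
We assume $d\geq4$ until the proof of Theorem~\ref{thm1}, and write $x=(x_1,x')$.

\subsection{Transfer between plane waves}
The effect of the potential $B\cos x_1$ is described by the following one-dimensional lemma, proved in the Appendix.

\begin{lemma}\label{lem:mat}
There are $B>0$, an even integer $m\geq2$, a number $\zeta$ with $\re\zeta\geq10$, a function $\chi\in C^\infty(\TT)$ with mean $1$, and trigonometric polynomials $g$ and $f=e^{imx}+\sum_{|j|<m}f_je^{ijx}$, such that $\mathcal M=\alpha\partial_x^2+\beta B\cos x$ satisfies
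\[
\|e^{-\zeta t}e^{t\mathcal M}g-\chi\|_s\leq Ce^{-t},\qquad\|e^{t\mathcal M}f\|_s\leq Ce^{-(m^2-1)t},\qquad t\geq1.
\]
\end{lemma}

We fix these objects and set $M_1=\max\{2,B\}$. The next proposition realizes both arrows of \eqref{cycle} for the linear equation.

\begin{proposition}\label{prop:tr}
Let $N=|k|^2$ be sufficiently large, and let $\|\phi_0-e_k\|_s\leq e^{-N^2}$. Suppose that either
\begin{itemize}
\item[(a)] $h=P_{N-1}h$ and $\|h\|_{\WA}\leq1$; or
\item[(b)] $k=(m,l)$ and $h=e_{(0,l')}$, where $l,l'\in\Z^{d-1}$ and $|l'|^2=N+8$.
\end{itemize}
Then there are $T\in[N^2,CN^2]$, a potential $W$ of amplitude at most $M_1$, and $\Lambda\in\CC\setminus\{0\}$ such that
\[
\|\Lambda^{-1}\UU_T(W)\phi_0-h\|_s\leq e^{-2N^2},\qquad\bigl|\log|\Lambda|+NT\bigr|\leq CN^2.
\]
\end{proposition}

\begin{proof}
\textbf{Step 1. Preparing the state.}
Put $L=\lfloor N^{5/9}\rfloor$ and $S=4N^2$. For $N$ large, $L^2\geq N^{11/10}$ and $\rho_L\geq e^{-N^2/2}$. In particular, $\|\phi_0-e_k\|_{\WA}\leq\rho_L$. Let $y\in E_{k,L}$ satisfy
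\begin{equation}\label{seed}
\sum_je^{(|j|^2-N)S}|\widehat y(j)|\leq e^{-N^2}.
\end{equation}
Apply Proposition~\ref{prop:loc} with $e^{-S(A+\alpha N)}y$ in place of $y$, and then the zero potential for a time $S$. At time $T_0+S$ the state is
\begin{equation}\label{prep}
\lambda e^{-\alpha NS}(e_k+y+\mathfrak r),\qquad\|\mathfrak r\|_s\leq CN^{s/2}e^{-(L^2-N)S}\leq\exp(-N^{31/10}),
\end{equation}
where $\mathfrak r$ collects the frequencies $|j|>L$.

\medskip\noindent\textbf{Step 2. Case (a).}
The function $y=e^{3N^2}h$ satisfies \eqref{seed}. Take $T=T_0+S$ and $\Lambda=\lambda e^{-\alpha NS+3N^2}$. By \eqref{prep}, the error is $e^{-3N^2}\|e_k+\mathfrak r\|_s\leq e^{-2N^2}$.

\medskip\noindent\textbf{Step 3. Case (b).}
Put $b=9+(\deg g)^2$ and
\[
y=\bigl(f(x_1)-e^{imx_1}\bigr)e^{il\cdot x'}+e^{-bS}g(x_1)e^{il'\cdot x'}.
\]
The frequencies of the first term satisfy $|j|^2\leq N-1$, and those of the second satisfy $N+8\leq|j|^2\leq N+b-1$. So $y\in E_{k,L}$, and the left side of \eqref{seed} is at most $Ce^{-S}$. Up to the factor $\lambda e^{-\alpha NS}$, Step 1 produces the state
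\begin{equation}\label{three}
f(x_1)e^{il\cdot x'}+e^{-bS}g(x_1)e^{il'\cdot x'}+\mathfrak r.
\end{equation}
Now apply the potential $B\cos x_1$ for a time $T_1=(m^2+b+9)S$, and then the zero potential for a time $S$. Divide the result by
\[
\Lambda'=\exp\bigl(-bS+\zeta T_1-\alpha(N+8)(T_1+S)\bigr).
\]
We follow the three terms of \eqref{three} separately.

Since the variables separate, the second term becomes
\[
\bigl(e^{S\alpha\partial_{x_1}^2}e^{-\zeta T_1}e^{T_1\mathcal M}g\bigr)e^{il'\cdot x'}.
\]
By Lemma~\ref{lem:mat}, and because $\chi$ has mean $1$, this differs from $h$ by at most $CN^{s/2}e^{-S}$ in $H^s$. As $|l|^2=N-m^2$, the first term becomes a function of $H^s$ norm at most
\[
CN^{s/2}\exp\bigl(-(m^2-1)T_1+(m^2+8)(T_1+S)+bS-10T_1\bigr)=CN^{s/2}e^{-S}.
\]
The third term becomes a function of norm at most $\exp(CN^3-N^{31/10})$.

For $N$ large, the three errors add up to less than $e^{-2N^2}$. The conclusion holds with $T=T_0+T_1+2S$ and $\Lambda=\lambda e^{-\alpha NS}\Lambda'$.
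\end{proof}

\subsection{Reaching a plane wave}
The assumption $(\nu,R)\neq(0,0)$ is used only through the next proposition.

\begin{proposition}\label{prop:start}
Let $(\nu,R)\neq(0,0)$, $\varepsilon>0$, and $k_0=(2n_0,0,\ldots,0)$ with an integer $n_0\geq1$. There is $M_2$ such that, for every $\phi_0\in H^s\setminus\{0\}$, one can find $T>0$, $\lambda\in\CC$ and a potential $W$ of amplitude at most $M_2$ with
\[
\|\lambda\,\UU_T(W)\phi_0-e_{k_0}\|_s<\varepsilon.
\]
\end{proposition}

\begin{proof}
\textbf{Step 1. Saturation.}
We work with functions of one variable $x=x_1$. Let $\mathscr S$ be the closure, in the strong operator topology on $L^2(\TT)$, of the operators $\lambda\,\UU_T(W)$, where $\lambda\in\CC$ and $W$ takes values in $\operatorname{span}_\R\{\cos x,\sin x\}$. This set is closed under composition. Let $\mathcal G$ be the set of complex trigonometric polynomials $\varphi$ such that $e^{t\varphi}\in\mathscr S$ for all $t\in\R$. It is a translation-invariant real vector space containing $\CC$.

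We use linear versions of the limits in \cite{DN,DPU,ZZ}. For any complex trigonometric polynomial $\varphi$, as $\delta\to0^+$,
\begin{equation}\label{lim}
e^{\delta A+\varphi}\to e^\varphi,\qquad e^{-\varphi/\sqrt\delta}e^{\delta A}e^{\varphi/\sqrt\delta}\to e^{\alpha(\varphi')^2}\qquad\text{strongly}.
\end{equation}
Indeed, the second operator is the exponential of
\[
G_\delta=\delta A+\sqrt\delta\,\alpha(2\varphi'\partial_x+\varphi'')+\alpha(\varphi')^2.
\]
Young's inequality gives $\re\langle G_\delta\phi,\phi\rangle_{L^2}\leq C(\varphi)\|\phi\|_{L^2}^2$ for $\delta\leq1$, and $G_\delta\phi\to\alpha(\varphi')^2\phi$ for smooth $\phi$. The Trotter-Kato theorem therefore applies. The first limit is proved in the same way.

By \eqref{lim}, $\beta\cos x\in\mathcal G$, and $e^{t\alpha(\varphi')^2}\in\mathscr S$ for all $\varphi\in\mathcal G$ and $t\geq0$. The sum of sufficiently many equally spaced translates of $(\varphi')^2$ is constant, so the last inclusion holds for $t<0$ as well. By polarization, $\alpha\varphi_1'\varphi_2'\in\mathcal G$ whenever $\varphi_1,\varphi_2\in\mathcal G$.

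Suppose that $z\cos nx\in\mathcal G$ with $n\geq1$. Using the pairs $(z\cos nx,\beta\cos x)$ and $(z\sin nx,\beta\sin x)$, we obtain $\alpha\beta z\cos((n\pm1)x)\in\mathcal G$. Consequently,
\[
\alpha^{-1}(\alpha\beta)^n\cos nx\in\mathcal G,\qquad\alpha^{-1}(\alpha\beta)^{n+2}\cos nx\in\mathcal G,\qquad n\geq1.
\]
If $(\alpha\beta)^2\notin\R$, then $\mathcal G$ contains every trigonometric polynomial. If $(\alpha\beta)^2\in\R$, our assumption forces $\nu\neq0$, and $\alpha^{-1}\cos nx\in\mathcal G$ for all even $n$. In either case there is $z\in\CC\setminus\R$ such that $z\theta(2x)\in\mathcal G$ for every real trigonometric polynomial $\theta$. Passing to the limit along Fej\'er means, we get $e^{z\theta(2x)}\in\mathscr S$ for all real $\theta\in L^\infty(\TT)$.

\medskip\noindent\textbf{Step 2. The case $\phi_0=\mathbf1$.}
The four points $e^{zt}$ with $t\im z\in\{0,\pi/2,\pi,3\pi/2\}$ lie on the four half-axes. Their convex hull thus contains a closed disc of some radius $\kappa>0$ about the origin. Partition $\TT$ into short intervals. On each interval, let $\theta$ take these four values of $t$, in proportions chosen so that $e^{z\theta}$ and $\kappa e^{in_0x}$ have the same average there. As the partition is refined, $e^{z\theta(2x)}$ converges weakly in $L^2$ to $\kappa e_{k_0}$.

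Since $e^A:L^2\to H^s$ is compact, $e^A(e^{z\theta(2x)})$ converges in $H^s$ to a nonzero multiple of $e_{k_0}$. By Step 1, there are therefore $T^*,\lambda^*,W^*$ with
\[
\|\lambda^*\UU_{T^*}(W^*)\mathbf1-e_{k_0}\|_s<\varepsilon.
\]
The same inequality holds with $\mathbf1$ replaced by any element of some $H^s$-neighbourhood $\mathcal N$ of $\mathbf1$. Let $M_2\geq1$ bound the amplitude of $W^*$.

\medskip\noindent\textbf{Step 3. General data.}
We claim that some potential with values in $\mathcal B\cup\{0\}$ takes $\phi_0$ to a state with nonzero mean. The operators $Z=A+\beta W$ are symmetric for the bilinear form $\int\phi_1\phi_2$. So if the claim were false, we would have
\[
\int\phi_0\,e^{t_1Z_1}\cdots e^{t_rZ_r}\mathbf1=0
\]
for all $r\geq0$, $t_i\geq0$ and $Z_i\in A+\beta(\mathcal B\cup\{0\})$. Differentiating once in each $t_i$ at $0$ and using multilinearity, we get $\int\phi_0W_1\cdots W_r=0$ for all $W_i\in\mathcal B$. Since $K$ generates $\Z^d$, this gives $\phi_0=0$, a contradiction.

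Under the zero potential, a state with nonzero mean converges in $H^s$ to that mean. A multiple of it thus enters $\mathcal N$, and we finish by applying $W^*$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm2}]
By \eqref{Q}, every $W\in\R\mathbf1+\mathcal H$ can be written as $\langle u,Q\rangle$ with $\|u\|\leq C\|W\|_{\WA}$. For $k\in\Z^d$ and $N=|k|^2$, define the nonempty open set
\[
\mathcal S_k=\bigl\{\Lambda_0\phi\ \big|\ \Lambda_0\in\CC,\ 0<|\Lambda_0|<e^{-N^4/100},\ \|\phi-e_k\|_s<e^{-N^2}\bigr\}.
\]

\noindent\textbf{Step 1. One transfer for the nonlinear equation.}
Let $N\geq N_*$, where $N_*$ is a large constant. Start from $\Lambda_0\phi\in\mathcal S_k$, let $h$ be as in Proposition~\ref{prop:tr}, and use the potential that this proposition provides for $\phi$. Since $T\leq CN^2$ and $\|\phi\|_s\leq CN^{s/2}$, Proposition~\ref{prop:wp}(ii) applies and gives
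\begin{equation}\label{sup}
\sup_{0\leq t\leq T}\|\psi(t)\|_s\leq e^{-N^4/200}.
\end{equation}
Put $\Lambda_1=e^{VT}\Lambda\Lambda_0$. Then $e^{-CN^3}|\Lambda_0|\leq|\Lambda_1|\leq e^{-N^3/2}|\Lambda_0|$, and
\begin{equation}\label{end}
\|\Lambda_1^{-1}\psi(T)-h\|_s\leq e^{-2N^2}+e^{CN^3}|\Lambda_0|^2\leq2e^{-2N^2}.
\end{equation}
For $N_*$ large, we have $(N+8)^4\leq N^4+50N^3$ and $2e^{-2N^2}<e^{-(N+8)^2}$. Hence $\psi(T)\in\mathcal S_{k'}$ whenever the target is a plane wave $h=e_{k'}$, in either case (a) or case (b).

\medskip\noindent\textbf{Step 2. Iteration.}
Fix $k_0=(2n_0,0,\ldots,0)$ with $N_0=4n_0^2\geq\max\{N_*,m^2\}+4$. By Legendre's three-square theorem, every positive integer congruent to $1$ modulo $4$ is a sum of three squares. Since $m$ is even and $d-1\geq3$, for each $i\geq0$ there are lattice points
\begin{align*}
k_{2i+1}&=(m,l_i),&|k_{2i+1}|^2&=N_0-3+4i,\\
k_{2i+2}&=(0,l_i'),&|k_{2i+2}|^2&=N_0+5+4i.
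\end{align*}
The passage from $k_n$ to $k_{n+1}$ falls under case (a) for even $n$ and under case (b) for odd $n$.

Let $\psi_0\in\mathcal S_{k_0}$ and $N_n=|k_n|^2$. Repeating Step 1, we obtain a control of amplitude at most $M_1$ and times $0=t_0<t_1<\cdots$ with
\[
\psi(t_n)\in\mathcal S_{k_n},\qquad N_n^2\leq t_{n+1}-t_n\leq CN_n^2.
\]
Since $N_n=2n+O(1)$, we have $t_n\to\infty$ and $t_{n+1}\leq CN_n^3$. By \eqref{sup},
\[
\|\psi(t)\|_s\leq e^{-N_n^4/200}\leq\exp(-ct^{4/3}),\qquad t_n\leq t\leq t_{n+1}.
\]
This proves (i) for $\psi_0\in\mathcal S_{k_0}$.

For (ii), approximate $\psi_1$ within $\varepsilon/2$ by $\lambda_1h$, where $h$ is a trigonometric polynomial with $\|h\|_{\WA}\leq1$. Follow the trajectory above until a time $t_n$ so large that $h=P_{N_n-1}h$ and $4|\lambda_1|e^{-2N_n^2}<\varepsilon$. Then apply Step 1 with the target $h$. Estimates \eqref{sup} and \eqref{end} give (ii).

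So far there has been no restriction on $(\nu,R)$, so the last assertion of the theorem is proved.

\medskip\noindent\textbf{Step 3. Arbitrary initial data.}
Let $(\nu,R)\neq(0,0)$ and $\psi_0\neq0$. It remains to reach $\mathcal S_{k_0}$ in finite time by a control obeying the stated bound.

First take $\langle u,Q\rangle=-\kappa$, a constant. As $H^s$ is an algebra,
\[
\tfrac12\bigl(\|\psi\|_s^2\bigr)'\leq\bigl(V-\kappa+C_2\|\psi\|_s^{2\sigma}\bigr)\|\psi\|_s^2.
\]
With $\kappa=V+1+C_2\|\psi_0\|_s^{2\sigma}$, the solution is global and $\|\psi(t)\|_s\leq e^{-t}\|\psi_0\|_s$. Thus, in \eqref{lin}, $a$ is bounded in $H^s$ and $\tilde a$ decays exponentially. By Proposition~\ref{prop:wp}(i), $D$ is bounded. Parabolic smoothing for \eqref{lin}, followed by the same proposition, gives for $t\geq1$
\[
\|\psi(t)\|_{s+1}\leq C(\psi_0)\|\psi(t-1)\|_{L^2}\leq C'(\psi_0)\|\psi(t)\|_{L^2}.
\]
By compactness there are times $\tau_i\to\infty$ such that, with $\epsilon_i=\|\psi(\tau_i)\|_{L^2}\to0$, the functions $\psi(\tau_i)/\epsilon_i$ converge in $H^s$ to some $\phi_0\neq0$.

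Apply Proposition~\ref{prop:start} to $\phi_0$ with $\varepsilon=e^{-N_0^2}$, and switch to the resulting potential $W$ at time $\tau_i$. By Proposition~\ref{prop:wp}(ii), the state at time $\tau_i+T$ is
\[
\epsilon_i\bigl(e^{VT}\UU_T(W)\phi_0+o(1)\bigr)\quad\text{in }H^s,\qquad i\to\infty.
\]
It lies in $\mathcal S_{k_0}$ for $i$ large, and we continue as in Step 2. The whole control is bounded by $C\max\{\kappa,M_1,M_2\}$, where $M_1$ and $M_2$ do not depend on $\psi_0$. The initial delay is absorbed into $C(\psi_0)$ after replacing $c$ by $c/3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Steps 1 and 2 above remain valid when the nonlinear term is omitted. Apply them with $V=\nu=R=0$, starting from a small positive multiple of $e_{k_0}$. Since $W$ is real, the real part of the solution is again a solution, and it is nonzero.
\end{proof}

For the lower bound we quote the following arithmetic result from \cite{MS}. The cases $d=1,2$ follow from the case $d=3$, since $\Z^d\subset\Z^3$.

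\begin{proposition}[Mallet-Paret and Sell]\label{prop:ms}
Let $d\leq3$ and $\kappa,\rho>0$. There are arbitrarily large integers $N$ such that any two distinct points of
\[
\Sigma=\{j\in\Z^d\mid N-\kappa\leq|j|^2\leq N+\kappa\}
\]
are at distance greater than $\rho$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Under \eqref{bd}, the coefficient $a$ in \eqref{lin} is bounded in $H^s$ by a constant depending on $M$. Since $s>d/2$, there are $b,\rho>0$, independent of the solution and of $t$, such that
\[
\|a\|_{\WA}\leq b,\qquad\sum_{|j|>\rho}|\widehat a(j)|\leq\tfrac18.
\]
Apply Proposition~\ref{prop:ms} with $\kappa=8b^2+b+1$, taking $N$ so large that the first inequality in \eqref{cone} holds at $t=0$. Put $\Gamma=I-2P_N$ and
\[
\mathcal V=\langle\Gamma\psi,\psi\rangle_{L^2}=\|(I-P_N)\psi\|_{L^2}^2-\|P_N\psi\|_{L^2}^2.
\]
From \eqref{lin} we obtain
\begin{equation}\label{V}
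\tfrac12\mathcal V'+\bigl(N+\tfrac12-\re a_0\bigr)\mathcal V=-\sum_j\bigl||j|^2-N-\tfrac12\bigr|\,|\widehat\psi(j)|^2+\re\langle\tilde a\psi,\Gamma\psi\rangle_{L^2}.
\end{equation}
Let $X$ and $Y$ be the $L^2$ norms of the parts of $\psi$ with frequencies inside and outside $\Sigma$, respectively. The sum in \eqref{V} is at least $\frac12X^2+(8b^2+b)Y^2$. Since $\tilde a$ has mean zero, only its coefficients with $|j|>\rho$ couple two points of $\Sigma$. Therefore
\[
|\langle\tilde a\psi,\Gamma\psi\rangle_{L^2}|\leq\tfrac18X^2+2bXY+bY^2\leq\tfrac14X^2+(8b^2+b)Y^2.
\]
The right side of \eqref{V} is thus nonpositive, and $\mathcal V\leq0$ on $[0,T]$. This is the first inequality in \eqref{cone}. It implies
\[
\tfrac12\bigl(\|P_N\psi\|_{L^2}^2\bigr)'\geq-(N+2b)\|P_N\psi\|_{L^2}^2,
\]
which gives the second with $\gamma=N+2b$.

A solution as in Definition~\ref{def1} satisfies \eqref{bd} for some $M$ and all $T$, so it cannot exist. Finally, the first inequality in \eqref{cone} defines a closed set that is invariant under scalar multiplication and contains no $e_j$ with $|j|^2>N$. This rules out the property in Definition~\ref{def2}.
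\end{proof}

\section{Concluding comments}\label{sec4}

\subsection{Optimal rate and amplitude}
Under the assumptions of Theorem~\ref{thm2}, the supremum of the exponents $p$ for which a bounded control gives the decay $\exp(-ct^p)$ lies in $[4/3,2]$. We have not determined it, and it may depend on $d$.

The amplitude cannot be arbitrarily small. If $\|\tilde a\|_{L^\infty}\leq1/2$, the right side of \eqref{V} is nonpositive for every integer $N$, in every dimension. So superexponential decay of a nonzero solution requires
\[
|\beta|\limsup_{t\to\infty}\|\langle u(t),Q\rangle\|_{\WA}\geq\tfrac12.
\]
The critical amplitude for $d\geq4$ is therefore positive and finite, but we do not know its value. Our controls also switch faster and faster, and we do not know whether $u'$ can be kept bounded.

\subsection{Real coefficients}
For $\nu=R=0$, Theorem~\ref{thm2} covers only an open set of initial data. By Remark~\ref{rem:real}, it cannot cover all data if also $\mu=0$. When $\nu=R=0$ and $\mu\neq0$, the nonlinearity rotates the phase, and we leave open whether the conclusion holds for every nonzero initial state.

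\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:wp}]
(i) This is the classical Dirichlet quotient argument. As long as $\psi\neq0$, the function $\xi=(-\Delta-D)\psi$ is orthogonal to $\psi$, and for almost every $t$
\[
\tfrac12D'\|\psi\|_{L^2}^2=\re\langle\partial_t\psi,\xi\rangle_{L^2}=-\|\xi\|_{L^2}^2+\re\langle\tilde a\psi,\xi\rangle_{L^2}\leq\tfrac14\|\tilde a\|_{L^\infty}^2\|\psi\|_{L^2}^2.
\]
The second inequality follows from the $L^2$ energy identity. Together they prevent $\psi$ from vanishing.

(ii) As long as $\|\psi\|_s\leq2$, the algebra property and Gronwall's inequality give the first estimate. That estimate keeps $\|\psi\|_s\leq1$, so it persists on $[0,T]$. We may take $C_1$ so large that the linear evolution, including the term $V\psi$, also grows at rate at most $C_1$. By Duhamel's formula, the difference in the second estimate is then at most
\[
C\int_0^Te^{C_1(T-t)}\|\psi(t)\|_s^3\,{\rm d}t\leq CTe^{3C_1T}\|\psi_0\|_s^3.
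\]
This suffices if $C_1\geq C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mat}]
The operator $\mathcal M$ generates a compact analytic semigroup on $L^2(\TT)$, and $e^{\mathcal M}$ maps $L^2$ boundedly into $H^s$. Hence, if its spectrum on the kernel of a Riesz projection lies in $\{\re z<\lambda\}$, then $\|e^{t\mathcal M}\phi\|_s\leq Ce^{\lambda t}\|\phi\|_{L^2}$ on that kernel for $t\geq1$.

\medskip\noindent\textbf{Step 1. An even eigenfunction with a large growth rate.}
Even functions on $\TT$ correspond to Neumann conditions on $(0,\pi)$. The substitution $x=B^{-1/4}y$ turns $B^{-1/2}(\beta B-\mathcal M)$ into the Neumann operator
\[
\mathcal O_B=-\alpha\partial_y^2+\beta p_B\quad\text{on }(0,\pi B^{1/4}),\qquad p_B(y)=B^{1/2}\bigl(1-\cos(B^{-1/4}y)\bigr).
\]
Here $2y^2/\pi^2\leq p_B\leq y^2/2$, and $p_B\to y^2/2$ locally uniformly as $B\to\infty$. Let $\mathcal O_\infty=-\alpha\partial_y^2+\beta y^2/2$ on $\R_+$, with the Neumann condition at $0$. Since $\re\alpha=\re\beta=1$, the real parts of the associated quadratic forms dominate $c\int(|\phi'|^2+(1+y^2)|\phi|^2)$, uniformly for $1\leq B\leq\infty$.

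Regard $\mathcal O_B^{-1}$ as an operator on $L^2(\R_+)$, by restriction and extension by zero. Suppose that $h_B\rightharpoonup h$ along a sequence $B\to\infty$. By the coercivity bound, the functions $\mathcal O_B^{-1}h_B$ are precompact in $L^2(\R_+)$. Every limit point lies in the form domain of $\mathcal O_\infty$ and solves $\mathcal O_\infty\phi=h$ weakly. Thus $\mathcal O_B^{-1}h_B\to\mathcal O_\infty^{-1}h$. As $\mathcal O_\infty^{-1}$ is compact, it follows that $\mathcal O_B^{-1}\to\mathcal O_\infty^{-1}$ in norm.

Since $\beta/\alpha\notin(-\infty,0]$, there is $\omega$ with $\omega^2=\beta/(2\alpha)$ and $\re\omega>0$. Then $e^{-\omega y^2/2}$ is an eigenfunction of $\mathcal O_\infty$ with eigenvalue $\alpha\omega$. Isolated eigenvalues persist under norm convergence, so $\mathcal M$ has an even eigenfunction $\chi$ with eigenvalue
\[
\zeta=\beta B-B^{1/2}(\alpha\omega+o(1)).
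\]
Fix $B$ so that $\re\zeta\geq10$. The Fourier coefficients of $\chi$ satisfy
\[
(\zeta+\alpha j^2)\widehat\chi(j)=\tfrac12\beta B\bigl(\widehat\chi(j-1)+\widehat\chi(j+1)\bigr),\qquad\widehat\chi(-j)=\widehat\chi(j).
\]
If $\widehat\chi(0)$ were zero, they would all vanish. We may therefore normalize $\chi$ to have mean $1$.

\medskip\noindent\textbf{Step 2. The polynomial $g$.}
Let $\Pi'$ be the Riesz projection of $\mathcal M$ for the eigenvalues with real part at least $\re\zeta-1$. It has finite rank, so it maps the dense space of trigonometric polynomials onto its range. Choose $g$ with $\Pi'g=\chi$. Then $g-\chi\in\ker\Pi'$, which gives the first estimate.

\medskip\noindent\textbf{Step 3. The polynomial $f$.}
Write $\alpha^{-1}\mathcal M=\partial_x^2+b\cos x$ with $b=\beta B/\alpha$, and let $m$ be a large even integer. On the circle $|z|=m^2-m$, let $\delta(z)$ be the distance from $z$ to $\{-j^2\mid j\in\Z\}$. Then $\delta(z)\geq\max\{m-1,|\im z|\}$, and $\delta(z)=|z|$ when $\re z\geq0$. Hence $\oint\delta(z)^{-2}|{\rm d}z|\leq C/m$.

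Let $\Pi$ and $\Pi_0$ be the Riesz projections of $\alpha^{-1}\mathcal M$ and $\partial_x^2$ for this circle. The resolvent identity gives $\|\Pi-\Pi_0\|\leq C/m<1$. So $\Pi$ maps $\operatorname{ran}\Pi_0=\operatorname{span}\{e^{ijx}\mid|j|<m\}$ onto $\operatorname{ran}\Pi$, and there is $f\in e^{imx}+\operatorname{ran}\Pi_0$ with $\Pi f=0$.

Let $z$ be an eigenvalue of $\alpha^{-1}\mathcal M$ outside the circle, with eigenfunction $\phi$. Then $|z+j^2|\leq|b|$ for some $j\geq m$. If $\pi_j$ is the projection onto $\operatorname{span}\{e^{\pm ijx}\}$, the eigenvalue equation gives $\|(I-\pi_j)\phi\|_{L^2}\leq Cj^{-1}\|\phi\|_{L^2}$. Since $\pi_j(\cos x)\pi_j=0$,
\[
(z+j^2)\pi_j\phi=b\,\pi_j\bigl(\cos x\,(I-\pi_j)\phi\bigr),
\]
and so $|z+j^2|\leq C/j$. For $m$ large, the spectrum of $\mathcal M$ on $\ker\Pi$ thus lies in $\{\re z\leq-m^2+1/2\}$. This gives the second estimate.
\end{proof}

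\end{document}
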